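# Hashed Directions: Dynamic Matrix Sketching with Near-Optimal Size and Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix sketches are compared along two trade-offs, size against error and time against error, and different algorithms win each. For covariance error $\varepsilon$, Frequent Directions keeps $O(1/\varepsilon)$ vectors, but works on all of them for each row and cannot delete rows. Hashing touches one vector per row and allows deletions, but keeps $1/\varepsilon^2$ vectors.

We give a sketch, modeled on count-min, that covers the range between these extremes and on many inputs attains both advantages. It stores $O(\ell)$ vectors and changes $O(s)$ of them when a row is inserted or deleted, for any $\log^3\ell\lesssim s\le\ell$. For every matrix $A$ and all $k\le s$, with constant probability it returns $B$ with
$$\|A^TA-B^TB\|_2\le O\!\left(\frac1\ell+\frac1{\sqrt{s\max\{\ell,n_k\}}}\right)\|A-A_k\|_F^2,$$
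where $n_k$ is the effective number of rows of $A-A_k$. Thus $\ell s=O(1/\varepsilon^2)$ suffices on all inputs. When the residual is spread over enough rows, the sketch has the optimal size of Frequent Directions and processes a row $a$ in time $O((k+\log^3\ell)\,\mathrm{nnz}(a))$. We also show that the error bound is tight, up to $O(\sqrt{\log \ell})$, for sketches that add each row to $s$ of $\ell$ stored vectors.

## 1 Introduction

A matrix sketch replaces a large $n\times d$ matrix $A$ by a small matrix $B$ with nearly the same covariance, so that PCA and related tasks can be run on $B$. In many applications the rows of $A$ change: records are corrected, withdrawn or moved between machines. The sketch should then be small, cheap to update, and unaffected by rows that have left.

Desai, Ghashami and Phillips [DGP15] compared the main sketching methods and found a clear division. Iterative methods such as Frequent Directions (FD) [Lib13] give the least error for a given size. Hashing and sampling give the least error for a given time, but need far larger sketches. Later work made FD faster on streams of insertions [GLP16, Hua19].

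With deletions, the sketches we know of for general inputs sit at two extremes. They either store $1/\varepsilon^2$ vectors, or store $1/\varepsilon$ vectors and update all of them. This raises the question that we settle here up to logarithmic factors: *how accurate can a sketch be if it stores $\ell$ vectors and touches only $s$ of them per row?*

### 1.1 Notation and Problem Setup

The stream inserts and deletes pairs $(i,a_i)$, where $i$ is an identifier and $a_i\in\mathbb R^d$ is a row, written as a column vector. A deletion presents the same pair as the insertion. The matrix $A$ consists of the rows present at query time, and the stream does not depend on the random choices of the sketch. We count stored real numbers and arithmetic operations, with the usual cost for an SVD.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_k$ for a best rank-$k$ approximation of $X$, and $X^\dagger$ for the pseudoinverse. The symbol $\lesssim$ hides an absolute constant. A *Gaussian matrix* has independent standard normal entries. We freely use Gaussian concentration for Lipschitz functions. We also use that, for $p\le m$, the singular values of a $p\times m$ Gaussian matrix lie in $\sqrt m\pm(\sqrt p+u)$, each side failing with probability at most $e^{-u^2/2}$.

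**Error measures.** Let $r_i$ be the rows of $A-A_k$, and set
$$\tau_k=\|A-A_k\|_F^2,\qquad n_k=\frac{\tau_k^2}{\sum_i\|r_i\|^4},$$
with $n_k=n$ if $\tau_k=0$. We call $n_k$ the *effective number of rows*. It lies between $1$ and $n$, and it is $\Theta(n)$ when the residual rows have comparable norms.

We bound the covariance error $\|A^TA-B^TB\|$ and the projection error $\|A-\pi_{B_k}(A)\|_F^2/\tau_k$. Here $\pi_{B_k}$ projects onto the row space of $B_k$.

### 1.2 Frequent Items, Intuition, and Results

In [DGP15], matrix sketches are matched with frequent-items sketches: FD with Misra–Gries, and hashing with the count-sketch. The authors note that they know no matrix counterpart of count-min [CM05], which hashes items to buckets without random signs.

We start from that missing entry. Hash the rows to $b=\ell/s$ buckets, and let $\Sigma_j$ be the sum of $a_ia_i^T$ over bucket $j$. This matrix is too large to store, so we keep its product with $O(s)$ Gaussian vectors. Each bucket can then be approximated separately, but its error is governed by $s$ rather than $\ell$. The $b$ errors can also point in the same direction.

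The main step is a decoder for which these errors add in quadrature. Given $2s$ Gaussian products with each of $b$ symmetric matrices of Frobenius norm at most $\phi$, it estimates their *sum* within $O(\phi\sqrt{b/s})$ in spectral norm. The obvious unbiased estimator is far too noisy for this. However, symmetry provides two estimates of every off-diagonal entry, and in a suitable basis one is much quieter than the other. The decoder learns such a basis, keeps the quiet triangle, and reflects it.

### 1.3 Contributions

We introduce the sketch Hashed Directions (HD) and prove the bound in the abstract (Theorem 5). Its update time is worst-case, and sketches built with the same randomness merge by addition. Its error does not depend on deleted rows. Neither $k$ nor $n_k$ has to be known.

We then prove a nearly matching lower bound for sketches that add each row to few stored vectors (Theorem 7). It holds even when the coefficients are chosen with full knowledge of $A$.

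Unlike FD, the sketch is randomized and its error is two-sided. Our results are theoretical, and we have not optimized constants.

## 2 Known Matrix Sketching Algorithms

| Method | Time per row $a$ | Covariance error | Deletions |
|---|---|---|---|
| FD [Lib13, GLPW16] | $d\ell$, amortized | $\tau_k/\ell$ for $k\le\ell/2$ | no |
| Hashing [CW13] | $\mathrm{nnz}(a)$ | $\tau_0/\sqrt\ell$ | yes |
| Nyström [TYUC17a] | $\ell\,\mathrm{nnz}(a)$ | $\tau_k/\ell$ for $k\le\ell/2$ | yes |
| **HD** | $s\,\mathrm{nnz}(a)$ | $\tau_k/\ell+\tau_k/\sqrt{s\max\{\ell,n_k\}}$ for $k\le s$ | yes |

*Table 1. Bounds for sketches of $O(\ell)$ vectors, up to constants.*

**Sampling.** Sampling $O(1/\varepsilon^2)$ rows by squared norm gives error $\varepsilon\tau_0$ [DKM06]. For data split over $b$ machines, Huang, Lin, Zhang and Zhang [HLZZ17] sample the singular vectors of each part, and save roughly a factor $\sqrt b$ over deterministic merging. This is the closest precedent for our cancellation across buckets. Their method needs those singular vectors, while our decoder sees only products with vectors fixed in advance.

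**Projection.** Hashing stores $H=SA$, where each column of $S$ has one random sign in a random position. With pairwise independent positions and 4-wise independent signs, every fixed matrix $U$ satisfies [CW13, Woo14]
$$\mathbb E\|U^TS^TSU-U^TU\|_F^2\le 2\|U\|_F^4/\ell. \tag{1}$$

The Nyström sketch stores $A^TA\Omega$ for a $d\times\ell$ Gaussian matrix $\Omega$. It has the accuracy of FD up to constants [TYUC17a, Remark A.3], but each row changes all $\ell$ columns. Two-sided sketches [CW09, TYUC17b] handle indefinite matrices, and we use one inside each bucket. For projection error alone, turnstile sketches with optimal leading space term are known [BWZ16].

Subtracting a low-rank approximation and estimating the remainder without bias is the idea behind the trace estimator Hutch++ [MMMW21]. We follow the same plan for a matrix-valued quantity.

**Iterative methods.** FD has optimal size [GLPW16], and it has a version for sparse rows [GLP16]. For fixed $k$, Huang [Hua19] reduces the leading term of its total time to about $k\,\mathrm{nnz}(A)$, and relates further improvement to matrix multiplication. These algorithms process insertions in batches and do not support deletions.

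## 3 A New Matrix Sketching Algorithm

### 3.1 Hashed Directions

Let $\ell\ge s\ge\ln^3(2\ell)$ be powers of two, with $\ell\ge2$. Put $b=\ell/s$ and $\rho=c_0s$, for a sufficiently large integer constant $c_0$. Let $q$ be the least even integer above $\ln(1000b)$, so that $q^2\lesssim s$.

Draw the following independently:

- a $q$-wise independent hash function $h$ from identifiers to $[b]$;
- a hashing matrix $S$ with $\ell$ rows as in (1), given by its two hash functions;
- for each $j\in[b]$, a Gaussian matrix $W_j=[\Omega_j,\Psi_j,G_j,G'_j]$ with $d$ rows, whose four parts have $4\rho$, $16\rho$, $s$ and $s$ columns.

With $\Sigma_j=\sum_{h(i)=j}a_ia_i^T$, the sketch consists of $H=SA$ and the products $Y_j=\Sigma_jW_j$.

> **Algorithm 1: Update.** To insert $(i,a)$, add $a(a^TW_{h(i)})$ to $Y_{h(i)}$ and add $(Se_i)a^T$ to $H$. To delete it, subtract the same quantities.

> **Algorithm 2: Query.**
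> 1. Let $D_j=\Sigma_j-H^TH/b$. Compute $D_jW_j=Y_j-H^T(HW_j)/b$.
> 2. Let $Q_j$ be an orthonormal basis for the range of $D_j\Omega_j$. Let $\widehat D_j$ be the symmetric part of $Q_j(\Psi_j^TQ_j)^\dagger(D_j\Psi_j)^T$.
> 3. Let $E_j=D_j-\widehat D_j$. Compute $E_jG_j$ and $E_jG'_j$, and obtain $\widehat E$ from Algorithm 3.
> 4. Let $C=H^TH+\sum_j\widehat D_j+\widehat E$. Return $B$ such that $B^TB$ is the positive part of $C$.

> **Algorithm 3: TriangularSum.**
> 1. Let $Z'=s^{-1/2}[E_1G'_1,\dots,E_bG'_b]$. Compute its nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$ and left singular vectors $v_1,\dots,v_r$.
> 2. For each $t\ge0$ with $2^t\le r$, let $\Pi_t$ project onto the span of the $v_i$ with $2^t\le i<2^{t+1}$. Put $\Lambda_t=\Pi_0+\dots+\Pi_{t-1}+\frac12\Pi_t$.
> 3. Let $M=s^{-1}\sum_j(E_jG_j)G_j^T$ and $\mathcal T(M)=\sum_t\Pi_tM\Lambda_t$.
> 4. Return $\widehat E=\mathcal T(M)+\mathcal T(M)^T$.

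The matrices $D_j$ and $E_j$ are never formed, and the other $d\times d$ matrices are kept in factored form. The rank of $C$ is at most $\ell+8\rho b+\ell=O(\ell)$. Hence the space is $O(d\ell)$, an update takes $O(s\,\mathrm{nnz}(a))$ time, and a query takes $O(d\ell^2)$ time.

Since $\sum_jD_j=A^TA-H^TH$, we have
$$A^TA-C=\sum_jE_j-\widehat E. \tag{2}$$
We first bound the right side in terms of $\max_j\|E_j\|_F$, and then bound that maximum.

### 3.2 Adding the Buckets

We use the standard Gaussian decoupling inequality. Let $\widetilde G_j$ be independent copies of the $G_j$. For any linear map $\mathcal L$ into a normed space and any $p\ge1$,
$$\mathbb E\big\|\mathcal L\big((G_jG_j^T-sI)_j\big)\big\|^p\le2^p\,\mathbb E\big\|\mathcal L\big((G_j\widetilde G_j^T)_j\big)\big\|^p. \tag{3}$$
To see this, replace $sI$ by $\widetilde G_j\widetilde G_j^T$ using Jensen's inequality. Then write $GG^T-\widetilde G\widetilde G^T=UV^T+VU^T$, where $U,V=(G\pm\widetilde G)/\sqrt2$ are independent Gaussian matrices.

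The next lemma says that the stored products reflect their joint covariance up to constants. Its proof is in Appendix A.

**Lemma 1.** *Let $X_1,\dots,X_b\in\mathbb R^{d\times d}$ be fixed, with $\|X_j\|_F^2\le s\lambda$. Put $\Gamma=\sum_jX_jX_j^T$ and $Z=s^{-1/2}[X_1G_1,\dots,X_bG_b]$. Then:*

*(a) $\mathbb E\|Z\|^2\lesssim\|\Gamma\|+\lambda$;*

*(b) with probability at least $0.99$, $\Gamma\preceq c(ZZ^T+\lambda I)$ for an absolute constant $c$.*

**Lemma 2.** *Let $E_1,\dots,E_b$ be fixed symmetric matrices with $\|E_j\|_F\le\phi$. With probability at least $0.97$, Algorithm 3 satisfies*
$$\Big\|\sum_jE_j-\widehat E\Big\|\lesssim\phi\sqrt{b/s}.$$

*Proof.* Write $E=\sum_jE_j$, $\Gamma=\sum_jE_j^2$ and $\lambda=\phi^2/s$. We have $\mathbb E\|Z'\|_F^2=\operatorname{tr}\Gamma\le\ell\lambda$. By Lemma 1(b) and Markov's inequality, with probability at least $0.98$,
$$\Gamma\preceq c(Z'Z'^T+\lambda I)\qquad\text{and}\qquad\|Z'\|_F^2\le100\,\ell\lambda. \tag{4}$$
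Fix $G'_1,\dots,G'_b$ satisfying (4), and let $P=\sum_t\Pi_t$. Because $E$ is symmetric, $\mathcal T(E)+\mathcal T(E)^T=PEP$. Therefore
$$\|E-\widehat E\|\le2\|E(I-P)\|+2\|\mathcal T(M-E)\|. \tag{5}$$

For the first term, take a unit vector $x$ with $Px=0$. Then $Z'^Tx=0$, so (4) gives
$$\|Ex\|\le\sum_j\|E_jx\|\le\sqrt{b\,x^T\Gamma x}\le\sqrt{cb\lambda}.$$

For the second term, the $\Pi_t$ have orthogonal ranges, so
$$\|\mathcal T(M-E)\|^2\le\sum_t\|\Pi_t(M-E)\Lambda_t\|^2.$$
Let $Z=s^{-1/2}[E_1G_1,\dots,E_bG_b]$ and $\widetilde G=[\widetilde G_1,\dots,\widetilde G_b]$. Since $M-E=s^{-1}\sum_jE_j(G_jG_j^T-sI)$, inequality (3) gives
$$\mathbb E\|\Pi_t(M-E)\Lambda_t\|^2\le\frac4s\,\mathbb E\|\Pi_tZ\widetilde G^T\Lambda_t\|^2\lesssim\frac{2^t}s\,\mathbb E\|\Pi_tZ\|^2.$$
In the last step, $\Pi_tZ$ has rank at most $2^t$, and $\Lambda_t$ is a contraction of rank below $2^{t+1}$. Given $Z$, the product therefore involves $\widetilde G$ only through a Gaussian matrix of at most those dimensions.

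Apply Lemma 1(a) with $X_j=\Pi_tE_j$, and then (4):
$$\mathbb E\|\Pi_tZ\|^2\lesssim\|\Pi_t\Gamma\Pi_t\|+\lambda\lesssim\sigma_{2^t}^2+\lambda.$$
The $\sigma_i$ decrease, so $\sum_t2^t\sigma_{2^t}^2\le2\|Z'\|_F^2\lesssim\ell\lambda$. Also $\sum_t2^t\le2\ell$. Hence
$$\mathbb E\|\mathcal T(M-E)\|^2\lesssim\ell\lambda/s=b\lambda.$$
Markov's inequality and (5) complete the proof. ∎

### 3.3 Bounding Each Bucket

Fix $k\le s$, and set
$$\tau=\tau_k,\qquad N=\max\{\ell,n_k\},\qquad\phi_0=\frac{\tau}{b\sqrt\ell}+\frac{\tau}{\sqrt{bN}}.$$

We use the moment form of Talagrand's inequality [GLZ00, Proposition 3.1]. If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le\theta$, then
$$\Big(\mathbb E\Big\|\sum_i\xi_i\Big\|^q\Big)^{1/q}\lesssim\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}+\sqrt q\sup_{\|y\|=1}\Big(\sum_i\mathbb E\langle y,\xi_i\rangle^2\Big)^{1/2}+q\theta. \tag{6}$$
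For even $q$, the quantity $\|\sum_i\xi_i\|^q$ is a polynomial of degree $q$, so $q$-wise independence suffices.

**Lemma 3.** *With probability at least $0.98$ over $h$ and $S$, every $D_j$ is within Frobenius distance $O(\phi_0)$ of a matrix of rank at most $\rho$.*

*Proof.* If $\tau=0$, every $D_j$ has rank at most $k$. Otherwise put $w_i=\|r_i\|^2$ and $\theta=\tau/\sqrt{\ell N}$. Call row $i$ *heavy* if $w_i>\theta$, and *light* otherwise. We claim that
$$\#\{\text{heavy rows}\}\le\ell,\qquad\sum_{\rm heavy}w_i\le\tau\sqrt{\ell/N},\qquad\sum_{\rm light}w_i^2\le\tau^2/N. \tag{7}$$
If $N=\ell$, these follow from $\theta=\tau/\ell$ and $\sum_iw_i=\tau$. If $N=n_k$, then $\sum_iw_i^2=\tau^2/N$, and the first two quantities are at most this sum divided by $\theta^2$ and by $\theta$.

Define
$$K=\sum_{\rm light}w_i\,r_ir_i^T,\qquad K'=\sum_{\rm heavy}r_ir_i^T.$$
Take the top $k$ right singular vectors of $A$, the top $s$ eigenvectors of $K$, and the top $s$ eigenvectors of $K'$. Let $J$ project onto the orthogonal complement of their span. Then $J$ is not random, and $D_j-JD_jJ$ has rank at most $6s$. By (7),
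$$\|JKJ\|\le\frac{\operatorname{tr}K}s\le\frac{\tau^2}{sN},\qquad\|JK'J\|_F^2\le\frac{(\operatorname{tr}K')^2}s\le\frac{b\tau^2}N. \tag{8}$$

Let $u_i=Ja_i=Jr_i$ and $U=AJ$. Then
$$JD_jJ=\sum_{\substack{i\text{ heavy}\\h(i)=j}}u_iu_i^T+\sum_{i\text{ light}}\Big(\mathbf 1_{h(i)=j}-\frac1b\Big)u_iu_i^T-\frac{JK'J}b+\frac{U^TU-U^TS^TSU}b .$$
We treat the four terms in order.

*First term.* Its rank is at most the number of heavy rows in bucket $j$. This number has mean at most $s$. By (6), its $L_q$ norm is $O(s+\sqrt{qs}+q)=O(s)$.

*Second term.* Apply (6) in the Frobenius inner product. The summands have norm at most $\theta$, and their total variance is at most $\tau^2/(bN)$. For any matrix $X$ with $\|X\|_F=1$, the variance in direction $X$ is at most
$$\frac1b\sum_{\rm light}(u_i^TXu_i)^2\le\frac1b\sum_{\rm light}w_i\|Xu_i\|^2\le\frac{\|JKJ\|}b\le\frac{\tau^2}{bsN}.$$
So the Frobenius norm of this term has $L_q$ norm at most a constant times
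$$\frac{\tau}{\sqrt{bN}}\Big(1+\sqrt{q/s}+q/\sqrt s\Big)\lesssim\frac{\tau}{\sqrt{bN}}.$$

A nonnegative variable exceeds $e$ times its $L_q$ norm with probability at most $e^{-q}\le1/(1000b)$. The bounds on the first two terms therefore hold in all buckets with probability at least $0.998$.

*Third term.* Its Frobenius norm is at most $\tau/\sqrt{bN}$ by (8).

*Fourth term.* It is the same in every bucket. By (1), its Frobenius norm is $O(\tau/(b\sqrt\ell))$ with probability at least $0.99$.

The first term and $D_j-JD_jJ$ together have rank $O(s)$, which is at most $\rho$ when $c_0$ is large. The other three terms have total Frobenius norm $O(\phi_0)$. ∎

Step 2 of the query removes this low-rank part. The following is a known property of two-sided sketches, and Appendix B derives the high-probability form that we need.

**Lemma 4.** *Let $D$ be a fixed symmetric matrix, and construct $\widehat D$ as in step 2 of Algorithm 2. With probability at least $1-4e^{-\rho/8}$,*
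$$\|D-\widehat D\|_F\le49\min_{\operatorname{rank}X\le\rho}\|D-X\|_F.$$

### 3.4 Error Bounds

Lemmas 2–4 combine to give the main result.

**Theorem 5.** *Let $\ell\ge s\ge\ln^3(2\ell)$ be powers of two, with $\ell\ge2$. HD uses $O(d\ell)$ space, inserts or deletes a nonzero row $a$ in worst-case time $O(s\,\mathrm{nnz}(a))$, and answers a query in time $O(d\ell^2)$. For every $A$, with probability at least $0.9$, its output $B$ has $O(\ell)$ rows and satisfies, for all $0\le k\le s$,*
$$\|A^TA-B^TB\|\le\varepsilon_k\|A-A_k\|_F^2,\qquad\|A-\pi_{B_k}(A)\|_F^2\le(1+2k\varepsilon_k)\|A-A_k\|_F^2,$$
*where, for an absolute constant $c$,*
$$\varepsilon_k=c\left(\frac1\ell+\frac1{\sqrt{s\max\{\ell,n_k\}}}\right).$$

*Proof.* It suffices to prove the first inequality for the $k$ that minimizes $\varepsilon_k\tau_k$. This $k$ depends only on $A$.

Apply Lemma 3. Then condition on $h$ and $S$, and apply Lemma 4 to each bucket. For large $c_0$ we have $4be^{-\rho/8}\le0.01$. So with probability at least $0.97$, all $j$ satisfy $\|E_j\|_F\lesssim\phi_0$.

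The $E_j$ are independent of the $G_j$ and $G'_j$. By Lemma 2 and (2), with overall probability at least $0.94$,
$$\|A^TA-C\|\lesssim\phi_0\sqrt{b/s}=\frac\tau\ell+\frac\tau{\sqrt{sN}}.$$
Since $A^TA\succeq0$, every negative eigenvalue of $C$ has magnitude at most $\|A^TA-C\|$. Passing to the positive part therefore at most doubles the error.

For the second inequality, let $\delta=\|A^TA-B^TB\|$. Let $P_A$ and $P_B$ project onto the row spaces of $A_k$ and $B_k$. Then
$$\|AP_B\|_F^2\ge\|BP_B\|_F^2-k\delta\ge\|BP_A\|_F^2-k\delta\ge\|A_k\|_F^2-2k\delta.$$
Subtracting from $\|A\|_F^2$ finishes the proof. ∎

Three settings of the parameters are of interest.

- **Arbitrary inputs.** Any admissible pair with $s\ge k$ and $\ell s\ge4c^2/\varepsilon^2$ gives covariance error $\varepsilon\tau_k$. For example, when $k\le\varepsilon^{-1/2}$, one can store $O(\varepsilon^{-3/2})$ vectors and touch $O(\varepsilon^{-1/2})$ per row.
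- **Optimal size with fast updates.** Suppose $n_k\ge1/((k+1)\varepsilon^2)$. Then $\ell=O(k+1/\varepsilon)$ and $s=O(k+\log^3\ell)$ give error $\varepsilon\tau_k$. With $k=0$, this covers every matrix that has at least $1/\varepsilon^2$ rows of equal norm and no others.
- **Projection error.** If $k\ge1$ and $n_k\ge k/\varepsilon^2$, then $\ell=O(k/\varepsilon)$ and $s=O(k+\log^3\ell)$ give projection error $1+\varepsilon$.

HD also provides the overestimates familiar from count-min. Counters for $\sum_i\|a_i\|^2$ and $\sum_i\|a_i\|^4$ determine $\delta=\varepsilon_0\tau_0$. Then $\|Ax\|^2\le\|Bx\|^2+\delta\le\|Ax\|^2+2\delta$ for all unit vectors $x$ at once.

## 4 Lower Bounds

An *$(\ell,s)$-sketch* stores $TA$, where $T\in\mathbb R^{\ell\times n}$ has at most $s\le\ell$ nonzero entries in each column. The matrix $T$ may be random and may depend on all of $A$.

HD is an $(O(\ell),O(s))$-sketch, because every column of $Y_j$ is a combination of the rows in bucket $j$. Its output lies in the span of these columns and the rows of $H$. The model does not include algorithms that recombine their stored vectors during the stream, such as FD.

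We first find a sign matrix that no such $T$ can represent, by a counting argument in the style of Alon, Frankl and Rödl [AFR85]. We use Warren's bound [War68, Alo95]: $m\ge v$ polynomials of degree at most $2$ in $v$ real variables have at most $(16em/v)^v$ sign patterns in $\{-,0,+\}^m$.

**Lemma 6.** *There is a constant $c_1$ with the following property. Let $\ell\ge2$, $n\ge c_1\ell$ and $t=\lceil c_1s\ln(2\ell)\rceil$. Some $U\in\{\pm1\}^{n\times t}$ satisfies $\|U^T-XT\|^2\ge n/10$ for every $X\in\mathbb R^{t\times\ell}$ and every $T\in\mathbb R^{\ell\times n}$ with at most $s$ nonzero entries per column.*

*Proof.* Put $m=nt$. There are at most $\ell^{sn}\le e^{m/c_1}$ ways to choose $s$ allowed positions in each column of $T$. For each choice, the entries of $XT$ are $m$ quadratic polynomials in $v=t\ell+sn\le2m/c_1$ variables. By Warren's bound, for large $c_1$ there are fewer than $2^{m/2}$ sign patterns in total.

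For a given pattern, at most $2^{m/2}$ sign matrices differ from it in fewer than $m/10$ places. Hence some $U^T$ differs from every pattern in at least $m/10$ places. Each such place contributes at least $1$ to $\|U^T-XT\|_F^2$. The matrix has $t$ rows, so its squared spectral norm is at least $m/(10t)=n/10$. ∎

**Theorem 7.** *Let $\ell\ge2$, $1\le s\le\ell$, $n\ge c_1\ell$ and $p\ge1$. Consider an $(\ell,s)$-sketch of either of the following kinds:*

*(a) the rows of its output $B$ lie in the row space of $TA$; or*

*(b) the entries of $T$ are $p$-bit numbers, and $B$ is an arbitrary function of $T$, $TA$ and the random choices of the sketch.*

*There is a distribution on matrices $A$ with $n$ rows, independent of the sketch, such that with probability at least $0.9$ all squared row norms lie in $[1,3]$ and*
$$\|A^TA-B^TB\|\gtrsim\frac{\|A\|_F^2}{\sqrt{ns\log\ell}}.$$

*Proof.* Take $U$ and $t$ from Lemma 6. Let $A=[U/\sqrt t,\;Y]$, where $Y$ is $n\times d'$ with independent $N(0,1/d')$ entries, and $d'$ is a large constant times $ns(p+\log\ell)$. With probability at least $0.99$, all $n$ singular values of $Y$ lie in $[1/2,\sqrt2]$. This gives the claim on row norms, and $\|A\|_F^2\le3n$.

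The upper right block of $A^TA$ is $U^TY/\sqrt t$. It suffices to show that the error in this block is at least $\frac12\sqrt{n/(10t)}$.

In case (a), the same block of $B^TB$ has the form $XTY/\sqrt t$ for some $X$. The bound follows from Lemma 6 and $\sigma_{\min}(Y)\ge1/2$.

In case (b), fix the random choices of the sketch and one candidate matrix $T$. Let $P_T$ project onto the row space of $T$. By Lemma 6, there is a unit vector $x$ such that $z=(I-P_T)Ux$ has $\|z\|^2\ge n/10$.

Both $x^TU^TP_TY$ and the output computed from $(T,TA)$ are functions of $TY$. The remaining part of $x^TU^TY$ is $z^TY$. It is independent of $TY$ and has law $N(0,\|z\|^2I/d')$. A centered Gaussian gives a ball the most mass when the ball is centered at the origin. So $z^TY$ falls within $\|z\|/2$ of any prescribed point with probability at most
$$\Pr[\chi^2_{d'}\le d'/4]\le e^{-d'/8}.$$
There are at most $(\ell2^p)^{sn}$ candidates $T$. By the choice of $d'$, the error bound holds for all of them at once with probability at least $0.99$. ∎

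On these inputs $\tau_k=\Theta(n)$ and $n_k=\Theta(n)$ for every $k\le s$. So the second term of Theorem 5 is tight up to $O(\sqrt{\log\ell})$ for every $n\ge c_1\ell$. The first term is needed as well: if $A^TA$ has $\ell+1$ equal nonzero eigenvalues and no others, every rank-$\ell$ output has error at least $\tau_0/(\ell+1)$.

Taking $n=\lceil c_1\ell\rceil$ shows that error $\varepsilon\tau_0$ on all inputs requires $\ell s\log\ell\gtrsim1/\varepsilon^2$. In this model, the optimal product of size and update cost is therefore $1/\varepsilon^2$ up to a logarithmic factor.

## Appendix A. Error Bounds for Block Gaussian Sketches

Block-diagonal Gaussian sketches were studied in [SDR20]. To keep logarithms out of the error, we use the following inequality of Bandeira, Boedihardjo and van Handel [BBvH23]. Let $X$ be a $p\times p$ matrix with centered, jointly Gaussian entries. Put $\sigma^2=\max\{\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\}$, and let $v^2$ be the norm of the covariance matrix of its $p^2$ entries. Then
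$$\mathbb E\|X\|\lesssim\sigma+\sqrt{\sigma v}\,\ln^{3/4}(2p). \tag{9}$$

*Proof of Lemma 1.* We may assume $\lambda>0$.

**Reducing the dimension.** Use the SVD to split $X_j=X_j^\sharp+X_j^\flat$, where $X_j^\sharp$ keeps the squared singular values above $\lambda/b$. Correspondingly $Z=Z^\sharp+Z^\flat$ and $\Gamma=\Gamma^\sharp+\Gamma^\flat$, with $\Gamma^\flat\preceq\lambda I$.

For a fixed unit vector $y\in\mathbb R^\ell$, the vector $Z^\flat y$ is Gaussian. Its covariance has trace at most $\lambda$ and norm at most $\lambda/\ell$. Hence
$$\Pr\big[\|Z^\flat y\|>\sqrt\lambda+u\sqrt{\lambda/\ell}\,\big]\le e^{-u^2/2}.$$
A union bound over a $\frac12$-net of size $5^\ell$ gives $\mathbb E\|Z^\flat\|^2\lesssim\lambda$.

We have $\|Z\|\le\|Z^\sharp\|+\|Z^\flat\|$ and $Z^\sharp Z^{\sharp T}\preceq2ZZ^T+2\|Z^\flat\|^2I$. It therefore suffices to prove the lemma for the $X_j^\sharp$, with probability $0.998$ in part (b). Each has rank at most $\ell$, so their ranges lie in a common space of dimension $p\le\ell^2$. We work in that space and drop the superscript. Note that $\ln^3(2p)\le8s$.

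**Normalizing.** Let $\eta\in(0,1)$ be a small constant, and put $R=(\Gamma+(\lambda/\eta)I)^{-1/2}$. Set $\bar Z=RZ$ and $\bar\Gamma=R\Gamma R\preceq I$. The columns in block $j$ of $\bar Z$ have covariance $K_j=RX_jX_j^TR/s$, where
$$\operatorname{tr}K_j\le\eta,\qquad\sum_jK_j\preceq I/s.$$
Let $\widetilde Z=[\widetilde Z_1,\dots,\widetilde Z_b]$ be an independent copy of $\bar Z$. By (3),
$$\Delta:=\mathbb E\|\bar Z\bar Z^T-\bar\Gamma\|\le2\,\mathbb E\|\bar Z\widetilde Z^T\|.$$

**Applying (9).** Given $\widetilde Z$, the matrix $X=\bar Z\widetilde Z^T$ has jointly Gaussian entries, with
$$\mathbb EXX^T=\sum_j\|\widetilde Z_j\|_F^2K_j,\qquad\mathbb EX^TX=\sum_j(\operatorname{tr}K_j)\widetilde Z_j\widetilde Z_j^T,\qquad\operatorname{Cov}(X)=\sum_jK_j\otimes\widetilde Z_j\widetilde Z_j^T.$$
Put $\Theta=\|\widetilde Z\|+\max_j\|\widetilde Z_j\|_F/\sqrt{s\eta}$. These identities give $\sigma\le\sqrt\eta\,\Theta$ and $v\le\Theta/\sqrt s$. So (9) yields $\Delta\lesssim\eta^{1/4}\,\mathbb E\Theta$.

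Each $\|\widetilde Z_j\|_F$ has mean at most $\sqrt{s\eta}$ and is a $\sqrt\eta$-Lipschitz function of a Gaussian matrix. Hence
$$\mathbb E\max_j\|\widetilde Z_j\|_F\le\sqrt{s\eta}+\sqrt{2\eta\ln b}\lesssim\sqrt{s\eta}.$$
Also $\mathbb E\|\widetilde Z\|^2\le1+\Delta$. It follows that $\Delta\lesssim\eta^{1/4}(1+\Delta)$. Since $\Delta$ is finite, a sufficiently small constant $\eta$ gives $\Delta\le10^{-3}$.

**Conclusion.** Part (a) follows from $\mathbb E\|Z\|^2\le(\|\Gamma\|+\lambda/\eta)(1+\Delta)$. For part (b), Markov's inequality gives $\|\bar Z\bar Z^T-\bar\Gamma\|\le\frac12$ with probability at least $0.998$. On that event $\Gamma\preceq ZZ^T+\frac12(\Gamma+(\lambda/\eta)I)$, so $\Gamma\preceq2ZZ^T+(\lambda/\eta)I$. ∎

## Appendix B. Adapting Known Low-Rank Bounds

*Proof of Lemma 4.* We follow [HMT11, TYUC17b]. Let $\Phi$ be a $d\times4p$ Gaussian matrix, let $V$ be a fixed matrix with at most $p$ orthonormal columns, and let $X$ be fixed. The standard Gaussian bounds show that, with probability at least $1-2e^{-p/8}$,
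$$\|(V^T\Phi)^\dagger\|\le2/\sqrt p\qquad\text{and}\qquad\|X\Phi\|_F\le3\sqrt p\,\|X\|_F.$$
On this event,
$$\|X\Phi(V^T\Phi)^\dagger\|_F\le6\|X\|_F. \tag{10}$$

Let $V$ be an orthonormal basis for the row space of $D_\rho$, and put $X=D-D_\rho$. The matrix
$$D\Omega(V^T\Omega)^\dagger V^T=D_\rho+X\Omega(V^T\Omega)^\dagger V^T$$
has its columns in the range of $Q$. By (10) with $p=\rho$, we get $\|(I-QQ^T)D\|_F\le7\|D-D_\rho\|_F$.

Now condition on $Q$, and put $X'=(I-QQ^T)D$. Since $D$ is symmetric and $\Psi^TQ$ almost surely has full column rank,
$$D-Q(\Psi^TQ)^\dagger(D\Psi)^T=X'-Q(\Psi^TQ)^\dagger\Psi^TX'.$$
By the transpose of (10) with $p=4\rho$, the right side has Frobenius norm at most $7\|X'\|_F$. Taking the symmetric part does not increase this norm. The two failure probabilities sum to at most $4e^{-\rho/8}$. ∎
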